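\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}

\title{\textbf{Polynomial-time estimation of polytopal density support:\\ a computational gap in fixed dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation, from $n$ observations, of the support of a uniform density, when this support is a polytope in $[0,1]^d$ with at most $r$ vertices and $d$ is fixed. Brunel showed that a risk of order $r(\ln n)/n$ is achievable in every dimension. We prove that for $d\geq5$ no polynomial-time estimator achieves it, unless the planted clique conjecture is false. We also construct a polynomial-time estimator, adaptive to $r$, with risk at most $r^{(\lfloor d/2\rfloor+1)/2}n^{-1+o(1)}$. For odd $d\geq3$, this exponent of $r$ is optimal among estimators which make polynomially many statistical queries, as ours does. Under the hypergraphic planted clique conjecture, the best exponent over all polynomial-time estimators lies between $(d-1)/4$ and $(d+2)/4$ for every $d\geq5$. The lower bounds apply when $n$ is a sufficiently large power of $r$.
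\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent and uniformly distributed on an unknown convex body $G\subseteq[0,1]^d$, where $d\geq2$ is fixed. We want to estimate $G$, and we measure the error by the volume of the symmetric difference. The classical estimator, studied since R\'enyi and Sulanke \cite{RS}, is the convex hull of the sample. It can be computed in polynomial time, and its worst-case risk, of order $n^{-2/(d+1)}$, is minimax over convex bodies \cite{MT,Brunel16}. For a fixed polytope $G$, B\'ar\'any and Buchta \cite{BB} showed that the expected proportion of the volume missed by the hull is asymptotically proportional to $(\ln n)^{d-1}/n$ times the number of flags of $G$. A polytope with $r$ vertices can have a number of flags of order $r^{\lfloor d/2\rfloor}$.

Brunel \cite{Brunel16} showed that one can do much better. A polytope of least volume among those which have at most $r$ vertices and contain the sample has risk $O(r(\ln n)/n)$, so the dimension enters only through a constant. He also obtained this bound adaptively, when $r$ is unknown. In his survey \cite[Section 2.2]{Brunel18}, he points out that neither estimator is computationally tractable, which leaves the convex hull as the realistic choice. This raises the question whether some other estimator reaches the dimension-free rate in polynomial time.

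There is reason to expect a positive answer. In fixed dimension, convex hulls, volumes and hyperplane arrangements are all computable in polynomial time. For multivariate convex regression, where the known minimax estimators were also intractable, Kur and Putterman \cite{KP} found a polynomial-time estimator which is optimal up to logarithmic factors. Some polytope fitting problems are hard in fixed dimension \cite{DG,KNO}, but these are worst-case statements about particular optimization problems, and they do not limit what can be estimated from a random sample. The familiar lower bounds which apply to all efficient procedures, such as those for sparse principal components \cite{BR} or intersections of halfspaces \cite{KS}, let the dimension grow.

We show that the answer is nevertheless negative for every $d\geq5$, under the planted clique conjecture, and we measure the loss. Write the risk as $r^{\alpha}n^{-1+o(1)}$. Brunel's estimator has $\alpha=1$, and the convex hull has $\alpha=\lfloor d/2\rfloor$. We construct a polynomial-time estimator whose exponent is the average of these two. To our knowledge, no polynomial-time estimator was known to improve on the exponent of the hull. For odd $d$, we prove without any conjecture that this average, $(d+1)/4$, is the exact exponent for estimators which make polynomially many statistical queries. Under the hypergraphic planted clique conjecture, every polynomial-time estimator has $\alpha\geq(d-1)/4$ when $d\geq5$. Under that conjecture, therefore, the dependence of the rate on the dimension returns as soon as running time is limited.

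The paper is organized as follows. Section \ref{sec:notation} contains the definitions. In Section \ref{sec:upper} we construct the estimator and bound its risk on polytopes and on convex bodies. In Section \ref{sec:lower} we state the lower bounds and say what remains open. The proofs are in Section \ref{sec:proofs}.

\section{Notation and Definitions}\label{sec:notation}

We write $|S|$ for the volume of a set $S$, $\#S$ for its cardinality, $\conv S$ for its convex hull, and $\|\cdot\|_2$ for the Euclidean norm. Let $\mathcal K_1$ be the class of convex bodies in $[0,1]^d$, and $\mathcal P_r\subseteq\mathcal K_1$ the class of polytopes with at most $r$ vertices. The uniform distribution on the unknown support $G$ is denoted by $\mu$. The risk of an estimator on a class $\mathcal C$ is
\[
\mathcal R_n(\hat G_n;\mathcal C)=\sup_{G\in\mathcal C}\E_G\big[|\hat G_n\triangle G|\big].
\]
The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which, unless otherwise stated, depend on $d$ only.

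A \emph{polynomial-time estimator} is a randomized algorithm which has access to the binary digits of the observations, runs in time polynomial in $n$, and returns a Boolean circuit deciding membership in $\hat G_n$ from the digits of a point. The degree of the polynomial may depend on $d$. The set $\hat G_n$ need not be convex. In the lower bounds, the estimator may also be given $r$.

A \emph{statistical query} (SQ) \emph{estimator} \cite{Kearns,FGRVX} does not see the sample. It chooses functions $f:\R^d\to[0,1]$, adaptively and possibly at random. For each of them it receives a number $\hat p$ such that
\begin{equation}\label{vstat}
|\hat p-p|\leq\max\left(\frac1n,\sqrt{\frac{p(1-p)}n}\right),\qquad p=\int f\,d\mu.
\end{equation}
This is the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX}, which has the accuracy of an average of $n$ observations. In the risk of an SQ estimator, the supremum is also taken over all oracles satisfying \eqref{vstat}.

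Finally, let $D\geq2$. Denote by $\mathbb G_D(m)$ the random hypergraph on $m$ vertices in which every $D$-subset is an edge with probability $1/2$, independently. Denote by $\mathbb G_D(m,\kappa)$ the result of adding to it all $D$-subsets of a uniformly chosen set of $\kappa$ vertices.

\medskip\noindent\textbf{Hypothesis $\mathrm{PC}_D$.} \emph{For every rational $\beta\in(0,1/2)$, there is no randomized polynomial-time test between $\mathbb G_D(m)$ and $\mathbb G_D(m,\lceil m^\beta\rceil)$ whose two error probabilities tend to zero as $m\to\infty$.}

\medskip\noindent For $D=2$ this is a weak form of the usual planted clique conjecture \cite{Jerrum,BR}. For $D\geq3$ it is a weak form of the hypergraphic planted clique conjecture \cite{ZX,LZ}.

\section{Adaptive estimation in polynomial time}\label{sec:upper}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $d\geq2$. There are a constant $C=C(d)$ and a polynomial-time estimator $\hat G_n$, which does not depend on $r$, such that for all $n\geq3$ and $r\geq d+1$,
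\[
\mathcal R_n(\hat G_n;\mathcal P_r)\lesssim e^{C\sqrt{\ln n\,\ln\ln n}}\;\frac{r^{(\lfloor d/2\rfloor+1)/2}}{n},
\qquad
\mathcal R_n(\hat G_n;\mathcal K_1)\lesssim(\ln n)^4\,n^{-\frac2{d+1}}.
\]
The same bounds are achieved by an SQ estimator which makes polynomially many queries and runs in polynomial time.
\end{theorem}

The estimator first encloses the boundary of $G$ in a thin shell, whose volume is about the error of the convex hull. It then has to decide which points of the shell belong to $G$. It keeps a point if this point lies approximately in the convex hull of some \emph{witnesses}, drawn from a common pool of about $r$ points. The witnesses are checked by a consequence of convexity: if $v\in G$, contracting a set towards $v$ cannot decrease the proportion of it which lies in $G$. Each check has an error of the order of the square root of the mass it examines. We arrange for these masses to add up to about the volume of the shell, and this produces the square root in the theorem.

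The description of an enclosing polytope as a set of points meeting many halfspaces is taken from Clarkson \cite{Clarkson}. The selection rule in (ii) below is a variant of the randomized parallel set cover method of Berger, Rompel and Shor \cite{BRS}. It lets us use the data in few rounds.

\subsection{Construction of the estimator}

We may assume that $n$ is larger than a constant depending on $d$. Set
\[
L=\lceil\ln n\rceil,\qquad \tau=\frac{L^6}n,\qquad \zeta=n^{-d-4},\qquad h=n^{-2d-6},\qquad \eta=2^{-\lceil\sqrt{L\ln L}\,\rceil}.
\]
Let $\V=h\mathbb Z^d\cap[0,1]^d$, and let $\Y$ be an $h$-net of the unit sphere made of polynomially many rational points. Put $w_j=(4\eta)^j$, let $J$ be the least integer with $w_J\leq1/n$, and let $T=\lceil(d+1)\ln\#\Y\rceil+1$. Thus $J\lesssim\sqrt{L/\ln L}$ and $T\lesssim L$.

The data are used only through approximations $\hat\mu(S)$ of probabilities $\mu(S)$. These are requested in $O(L^4)$ batches, and the sets in a batch depend only on the earlier answers and coin tosses. We split the sample into equal parts, one for each batch, and take for $\hat\mu(S)$ the empirical frequency in the relevant part. In the SQ version, $\hat\mu(S)$ is the answer of the oracle.

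\medskip\noindent\textbf{Step 1: thin supports.} If one of the slabs $\{z:|\langle y,z-v\rangle|\leq1/n\}$, with $v\in\V$ and $y\in\Y$, has $\hat\mu$-mass at least $1/2$, return the empty set.

\medskip\noindent\textbf{Step 2: the shell.} Write $H(x,y)=\{z:\langle y,z-x\rangle\geq0\}$ and
\[
W_t=\conv\{v\in\V:\hat\mu(H(v,y))\geq t\text{ for all }y\in\Y\}.
\]
With $t_1=192\cdot2^d\tau$, define the polytopes
\[
I=W_{16\tau},\qquad I'=W_{t_1},\qquad O=\{z:\tfrac12(z+I')\subseteq I\}.
\]
If $|I|=0$ or $I'$ is empty, return the empty set. Otherwise, take a vertex of $I'$ as the origin in Step 3, and set $\Omega_0=O\setminus I$.

\medskip\noindent\textbf{Step 3: the sieve.} For $j=0,\ldots,J-1$, \emph{stage} $j$ extracts a subset $\Omega_{j+1}$ from $\Omega_j$. During this stage, put
\[
z_v(x)=(1-\eta)v+\frac{\eta x}{1+w_j},\qquad e(S)=\eta^{-d}\left(\sqrt{\frac{\tau|S|}{|I|}}+\tau\right).
\]
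We say that a pair $(v,S)$, where $v\in\V$ and $S\subseteq\Omega_j$, \emph{passes} if
\begin{equation}\label{test}
\eta^{-d}\hat\mu(z_v(S))\geq\hat\mu\big((1+w_j)^{-1}S\big)-2e(S).
\end{equation}
We say that $v$ \emph{answers} the direction $y$ at the point $x$ if $\langle y,v-x\rangle\geq-\zeta$.

The stage starts with $\Omega=\Omega_j$, and every $x\in\Omega$ receives the list $Y(x)=\Y$. The following \emph{phase} is then repeated $T$ times.
\begin{itemize}
\item[(i)] For $v\in\V$, let $E_v$ be the set of $x\in\Omega$ at which $v$ answers at least $\#Y(x)/(d+1)$ directions of $Y(x)$. Set $U=\Omega$.
\item[(ii)] For $\lambda=1,\frac12,\frac14,\ldots$, as long as $\lambda\geq16\tau$, declare every $v\in\V$ active and perform the following \emph{round} successively for $q=2^{-\lceil\log_2\#\V\rceil},\ldots,\frac14,\frac12,1$.

Put $S_v=E_v\cap U$. Using one batch of queries, deactivate every $v$ such that $\hat\mu(S_v)<\lambda$ or $(v,S_v)$ does not pass. Then \emph{select} each pair $(v,S_v)$ with $v$ active, independently with probability $q$, and remove the selected sets from $U$.
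\item[(iii)] Remove $U$ from $\Omega$. For every pair $(v,S)$ selected in this phase and every $x\in S$, delete from $Y(x)$ the directions answered by $v$ at $x$.
\end{itemize}
The set $\Omega_{j+1}$ is what remains of $\Omega$ after the $T$ phases. The estimator $\hat G_n$ is the intersection of $I\cup\Omega_J$ with the original unit cube.

\section{Computational lower bounds}\label{sec:lower}

\subsection{Statistical queries}

\begin{theorem}\label{thm:sq}
Let $d\geq3$ and $\varepsilon>0$. There are positive constants $A,c,r_0$, depending on $d$ and $\varepsilon$, with the following property. If $r\geq r_0$ and $n\geq r^A$, every SQ estimator which makes at most $\exp(r^c)$ queries satisfies
\[
\mathcal R_n(\hat G_n;\mathcal P_r)\geq\frac{r^{\lceil d/2\rceil/2-\varepsilon}}n.
\]
\end{theorem}

\subsection{Arbitrary polynomial-time estimators}

\begin{theorem}\label{thm:pc}
Let $D\geq2$ and $d\geq2D+1$, and assume $\mathrm{PC}_D$. For every $\varepsilon>0$ there is $A_0$ such that, for every integer $A\geq A_0$ and every polynomial-time estimator,
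\[
\mathcal R_n(\hat G_n;\mathcal P_r)>\frac{r^{D^2/(2D-1)-\varepsilon}}n,\qquad n=r^A,
\]
for infinitely many $r$.
\end{theorem}

For $D=2$ the exponent is $4/3$. This gives the following corollary.

\begin{corollary}
Let $d\geq5$ and assume the planted clique conjecture $\mathrm{PC}_2$. Then no polynomial-time estimator has risk at most $r\,n^{-1+o(1)}$ on all the classes $\mathcal P_r$. In particular, the minimum volume estimator and the adaptive estimator of \cite{Brunel16} cannot be computed in polynomial time.
\end{corollary}

Both theorems rest on one construction, Lemma \ref{lem:boxes}. We take a pyramid in $\R^{2D+1}$ with $O(N)$ vertices and $N^D$ thin cells along its facets, indexed by a $D$-dimensional grid, and we remove the cells by lowering the apex. One new vertex near the apex can then restore almost all of any prescribed $b$-adic box of cells, and nothing else. Hence a polytope with few vertices can miss many scattered cells, each too small to be noticed.

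\subsection{The exponent of $r$}

Let $\alpha_d^{\rm poly}$ be the infimum of the numbers $\alpha$ such that, for every $\varepsilon>0$, some polynomial-time estimator has risk $O(r^\alpha n^{-1+\varepsilon})$ on $\mathcal P_r$, uniformly in $r$ and $n$. Define $\alpha_d^{\rm SQ}$ in the same way for SQ estimators which make polynomially many queries.

\begin{corollary}
For every $d\geq3$,
\[
\frac{\lceil d/2\rceil}2\leq\alpha_d^{\rm SQ}\leq\frac{\lfloor d/2\rfloor+1}2,
\]
so that $\alpha_d^{\rm SQ}=(d+1)/4$ when $d$ is odd. If $d\geq5$ and $\mathrm{PC}_D$ holds for $D=\lfloor(d-1)/2\rfloor$, then
\[
\frac{d-1}4<\frac{D^2}{2D-1}\leq\alpha_d^{\rm poly}\leq\frac{\lfloor d/2\rfloor+1}2\leq\frac{d+2}4.
\]
\end{corollary}

This follows from the three theorems, since $n^\varepsilon=r^{A\varepsilon}$ when $n=r^A$, and the $\varepsilon$ in the definition can be chosen after $A$. The first values are as follows. Without computational constraints, the exponent $1$ is achievable in every column.
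\begin{center}
\begin{tabular}{l|ccccccc}
$d$&3&4&5&6&7&8&9\\\hline
convex hull&1&2&2&3&3&4&4\\
upper bound, Theorem \ref{thm:upper}&1&3/2&3/2&2&2&5/2&5/2\\
SQ lower bound, Theorem \ref{thm:sq}&1&1&3/2&3/2&2&2&5/2\\
conditional lower bound, Theorem \ref{thm:pc}&--&--&4/3&4/3&9/5&9/5&16/7
\end{tabular}
\end{center}

For even $d$, our bounds on $\alpha_d^{\rm SQ}$ differ by $1/2$. In particular, we do not know whether there is a gap in dimension four. We also do not know whether the exponent of Theorem \ref{thm:sq} can be obtained by a reduction from a standard conjecture. Finally, the running time of our estimator is a polynomial of large degree, and we do not propose it as a practical method.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Running time and accuracy of the queries.} Consider the arrangement formed by the hyperplanes $\{x:\langle y,v-x\rangle=-\zeta\}$, for $v\in\V$ and $y\in\Y$, together with the facet hyperplanes of $I$ and $O$. Since $d$ is fixed, it has polynomially many cells, and these cells and their volumes can be computed in polynomial time. Up to null sets, which we ignore, the sets $\Omega$, $U$ and $E_v$ are always unions of cells, and $Y(x)$ is constant on each cell. There are $O(JTL^2)=O(L^4)$ rounds. So the procedure runs in polynomial time and makes polynomially many queries.

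Each batch is answered with $\gtrsim n/L^4$ fresh observations. By Bernstein's inequality, applied conditionally on the past, a given answer violates
\begin{equation}\label{acc}
|\hat\mu(S)-\mu(S)|\leq\sqrt{\tau\mu(S)}+\tau
\end{equation}
with probability at most $2e^{-cL^2}$, where $c=c(d)>0$. So all answers satisfy \eqref{acc} with probability at least $1-1/n$. In the SQ version they always do. The loss is at most $1$, so we may assume \eqref{acc} from now on. It implies that, for $\lambda\geq16\tau$,
\begin{equation}\label{two}
\mu(S)\geq2\lambda\ \Longrightarrow\ \hat\mu(S)\geq\lambda\ \Longrightarrow\ \mu(S)\geq\lambda/2.
\end{equation}

If the procedure stops at Step 1, then a quarter of $G$ lies in a slab of width $2/n$, and the loss is $|G|\lesssim1/n$. It does stop there if $G$ has width less than $1/n$ in some direction, since $G$ then lies well inside one of the slabs. We may therefore assume that $G$ has width at least $1/n$ in every direction. By John's theorem, $|G|\gtrsim n^{-d}$. This also shows that reading $n$ digits of each coordinate is enough: a thin support is still detected at Step 1, and for any other support, rounding changes an answer with exponentially small probability.

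\paragraph{The shell.} The depth of a point $x$ is the minimum of $\mu(H(x,u))$ over unit vectors $u$. For $0<t\leq1$, the floating body $G_{[t]}$ is the set of points of depth at least $t$. It is a convex subset of $G$. We use two known bounds (\cite{BL}, together with \cite{Groemer} for the first). For every convex body, $\mu(G\setminus G_{[t]})\lesssim t^{2/(d+1)}$. For a simplex, $\mu(G\setminus G_{[t]})\lesssim t\ln^{d-1}(e/t)$.

If a simplex $\sigma$ is contained in $G$, the depth of a point in $G$ is at least $\mu(\sigma)$ times its depth in $\sigma$. Hence $\mu(\sigma\setminus G_{[t]})\lesssim t\ln^{d-1}(e/t)$, this being trivial if $\mu(\sigma)\leq t$. A polytope with $r$ vertices can be cut into $\lesssim r^{\lfloor d/2\rfloor}$ simplices: triangulate its boundary by pulling the vertices, apply the upper bound theorem \cite{McMullen}, and take cones from an interior point. Therefore $\omega=\mu(G\setminus G_{[3t_1]})$ satisfies
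\begin{equation}\label{wet}
\omega\lesssim\tau^{2/(d+1)}\quad\text{for }G\in\mathcal K_1,\qquad
\omega\lesssim r^{\lfloor d/2\rfloor}L^{d-1}\tau\quad\text{for }G\in\mathcal P_r.
\end{equation}
In particular $\omega\leq1/2$. We write $\nu(S)=|S|/|G|$, so that $\mu(S)=\nu(S\cap G)$.

\begin{lemma}\label{lem:shell}
We have $I\subseteq G\subseteq O$, $\nu(I)\geq1/2$, $I'\neq\emptyset$ and $\nu(\Omega_0)\lesssim\omega$. With the origin chosen in Step 2, $O\subseteq2G$, and $G$ contains a ball of radius $\gtrsim n^{-d-1}$ centered at the origin.
\end{lemma}

\begin{proof}
Since $|G|\gtrsim n^{-d}$, moving $x\in[0,1]^d$ and the unit vector $u$ by $O(h)$ changes $\mu(H(x,u))$ by $O(n^dh)\leq\tau$. Let $t\geq16\tau$. By \eqref{two}, the grid points which define $W_t$ have depth at least $t/2-\tau\geq t/4$. Conversely, if $x\in G_{[3t]}$, the corners of a grid cube containing $x$ have depth at least $2t$, so they belong to $W_t$. Thus
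\[
G_{[3t]}\subseteq W_t\subseteq G_{[t/4]}.
\]
In particular, $I$ and $I'$ both lie between $G_{[3t_1]}$ and $G$.

Let $z\in G$ and $x\in I'$. The homothety with center $z$ and ratio $1/2$ maps $G\cap H(x,u)$ into $G\cap H(\frac{x+z}2,u)$. So $\frac{x+z}2$ has depth at least $2^{-d}t_1/4=48\tau$, and it belongs to $I$. This proves that $G\subseteq O$. Since $\frac12(O+I')\subseteq G$, the Brunn--Minkowski inequality gives
\[
\nu(O)^{1/d}\leq2-(1-\omega)^{1/d}\leq1+\omega,
\]
and hence $\nu(O\setminus I)\lesssim\omega$.

As $0\in I'$, we have $O\subseteq2I\subseteq2G$. Finally, every halfspace $H(0,u)$ contains a part of $G$ of volume at least $\tau|G|\gtrsim n^{-d-1}$. Since $G$ has bounded diameter, its support function is $\gtrsim n^{-d-1}$ in every direction.
\end{proof}

Since $I\subseteq\hat G_n\subseteq O$, the loss is $\lesssim\omega$, and the bound on $\mathcal K_1$ follows from \eqref{wet}. From now on, $G\in\mathcal P_r$. We denote by $\|x\|_G=\min\{s\geq0:x\in sG\}$ the gauge of $G$.

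\paragraph{The sieve.} We first record what the test guarantees.

\begin{lemma}\label{lem:test}
In stage $j$, every tested pair $(v,S)$ with $v\in G$ passes. Every pair which passes satisfies
\[
\nu\{x\in S:z_v(x)\notin G\}\leq\nu\{x\in S:\|x\|_G>1+w_j\}+2^{d+2}e(S).
\]
\end{lemma}

\begin{proof}
By a change of variables,
\begin{align*}
\eta^{-d}\mu(z_v(S))&=(1+w_j)^{-d}\,\nu\{x\in S:z_v(x)\in G\},\\
\mu\big((1+w_j)^{-1}S\big)&=(1+w_j)^{-d}\,\nu\{x\in S:\|x\|_G\leq1+w_j\}.
\end{align*}
Both queried sets have $\mu$-mass at most $|S|/|I|$. By \eqref{acc}, each left side is therefore estimated in \eqref{test} with error at most $e(S)$. If $v\in G$ and $\|x\|_G\leq1+w_j$, then $z_v(x)\in G$ by convexity. The first quantity is then at least the second, and the pair passes. Conversely, if a pair passes, the first quantity is at least the second minus $4e(S)$. Take complements in $S$ and use $w_j\leq1$.
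\end{proof}

\begin{lemma}\label{lem:phase}
Outside an event of probability at most $1/n$, every phase has the following properties.
\begin{itemize}
\item[(a)] Every point belongs to $\lesssim L$ selected sets.
\item[(b)] The number of selected pairs is $\lesssim rL^2$.
\item[(c)] The set removed from $\Omega$ has $\mu$-mass at most $64r\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a phase, a value of $\lambda$ and a cell $Z$ of the arrangement. In the round with parameter $q$, let $f(q)$ be the number of points $v$ which are active at the time of selection and satisfy $Z\subseteq E_v$. Then $f(q)\leq f(q/2)$. Let $s=C_1L$. Call the round bad for $Z$ if $qf(q)>s$ and none of these points is selected, or if $qf(q)\leq2s$ and more than $12s$ of them are selected. Given the past, this has probability at most $e^{-s}$, by Chernoff's bound. If $C_1=C_1(d)$ is large enough, then with probability at least $1-1/n$ no round of any phase is bad for any cell.

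Assume this. During a phase, $Z$ is contained in selected sets in at most one round, since it then leaves $U$. If this round is the first for its value of $\lambda$, then $qf(q)\leq1$. Otherwise, $Z$ stayed in $U$ through the preceding round, so $qf(q)\leq2\cdot\frac q2f(q/2)\leq2s$. In both cases, at most $12s$ selected sets contain $Z$. This proves (a).

Let $p$ be a vertex of $G$. Contracting the ball of Lemma \ref{lem:shell} towards $p$, we find a ball of radius $\gtrsim\zeta n^{-d-1}=nh$ contained in $G$ and within distance $\zeta$ of $p$. It contains a point $v_p\in\V$. By Carath\'eodory's theorem, any $x\in G$ lies in the convex hull of $d+1$ vertices. Every direction is answered at $x$ by one of the corresponding points $v_p$, so one of them answers at least a fraction $1/(d+1)$ of $Y(x)$. Hence
\[
\Omega\cap G\subseteq\bigcup_pE_{v_p}.
\]
By Lemma \ref{lem:test}, $v_p$ never fails the test. For each $\lambda$, the last round has $q=1$, so $v_p$ is either selected, or deactivated because $\hat\mu(S_{v_p})<\lambda$. In both cases $\mu(E_{v_p}\cap U)<2\lambda$ afterwards, by \eqref{two}. Thus $\mu(U)\leq2r\lambda$ once the value $\lambda$ has been processed. The last value is less than $32\tau$, which gives (c).

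It also follows that $\mu(U)\leq4r\lambda$ before the value $\lambda$ is processed. The sets selected for this value lie in that set $U$, and each has $\mu$-mass at least $\lambda/2$. By (a), there are $\lesssim rL$ of them. Summing over $\lambda$ gives (b).
\end{proof}

Assume the conclusions of Lemma \ref{lem:phase}, and put
\[
\gamma_j=\nu\{x\in\Omega_j:\|x\|_G>1+w_j\}.
\]
Since $O\subseteq2G$, we have $\gamma_0=0$. Let $j<J$, and let $x\in\Omega_{j+1}$ satisfy $\|x\|_G>1+w_{j+1}$. We claim that some pair $(v,S)$ selected in stage $j$ has $x\in S$ and $z_v(x)\notin G$.

The list of $x$ loses at least a fraction $1/(d+1)$ of its elements in each phase, so it is empty after $T$ phases. Let $u$ be a subgradient of the gauge at $x$, so that $\langle u,x\rangle=\|x\|_G$ and $\langle u,\cdot\rangle\leq1$ on $G$. By Lemma \ref{lem:shell}, $\|u\|_2\lesssim n^{d+1}$. Choose $y\in\Y$ within distance $h$ of $u/\|u\|_2$, and a selected pair $(v,S)$ which deleted $y$ from $Y(x)$. Then $x\in S$ and
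\[
\langle u,v\rangle\geq\|x\|_G-\|u\|_2\big(\zeta+O(h)\big)\geq\|x\|_G-n^{-2}.
\]
Since $n^{-2}\leq\eta w_j\leq1/4$ and $1/(1+w_j)\geq1-w_j$, we obtain
\[
\langle u,z_v(x)\rangle\geq(1-\eta w_j)\|x\|_G-n^{-2}>(1-\eta w_j)(1+4\eta w_j)-\eta w_j>1.
\]
This proves the claim.

In one stage, $\lesssim rL^3$ pairs are selected, and every point lies in $\lesssim L^2$ of the selected sets. In particular, the sum of their $\nu$-measures is $\lesssim L^2\omega$. The claim, Lemma \ref{lem:test} and the Cauchy--Schwarz inequality give
\[
\gamma_{j+1}\leq\sum_{(v,S)}\nu\{x\in S:z_v(x)\notin G\}
\lesssim L^2\gamma_j+\eta^{-d}L^3\big(\sqrt{r\tau\omega}+r\tau\big).
\]
Both $J\ln L$ and $\ln(1/\eta)$ are $\lesssim\sqrt{L\ln L}$. Iterating, we find
\[
\gamma_J\leq e^{C_2\sqrt{L\ln L}}\big(\sqrt{r\tau\omega}+r\tau\big)
\]
for some $C_2=C_2(d)$. Finally,
\[
\nu(\hat G_n\setminus G)\leq\gamma_J+(1+1/n)^d-1,\qquad \nu(G\setminus\hat G_n)\leq64JTr\tau.
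\]
Since $|G|\leq1$, the theorem follows from \eqref{wet}. \qed

\subsection{Encoding unions of boxes by polytopes}

Fix integers $D\geq1$ and $k\geq1$, with $d\geq2D+1$. In the rest of the paper, constants may depend on $d$ and $k$, and $b$ is an integer larger than such a constant. Let $\Sigma=\{0,\ldots,b-1\}^k$ be the set of words of length $k$, and put
\[
N=b^k,\qquad\theta=N^{-D-3}.
\]
A \emph{box} is the set of all $a=(a^1,\ldots,a^D)\in\Sigma^D$ such that each word $a^j$ starts with a prescribed prefix, of any length between $0$ and $k$.

Widely separated scales have been used before to represent boxes by halfspaces \cite{PT,CKM}. Here a box has to be represented by a vertex, and all vertices which cover a given cell must fill nearly the same part of it.

\begin{lemma}\label{lem:boxes}
Let $0<\delta\leq\theta^{k+1}$. There are a polytope $P^+\subseteq[0,1]^d$ with $|P^+|\asymp1$, and polytopes $C_a\subseteq P^+$, $a\in\Sigma^D$, with disjoint interiors and $|C_a|\asymp\delta N^{-D}$, which have the following property. Let $\B$ be any family of boxes, let $H$ be the set of $a\in\Sigma^D$ which lie in none of them, and put
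\[
G_H=P^+\setminus\bigcup_{a\in H}\operatorname{int}C_a.
\]
Then there is a polytope $P_\B\subseteq G_H$ with $\lesssim N+\#\B$ vertices such that $|G_H\setminus P_\B|\lesssim\delta N^{-D-1}$. For rational $\delta$, the polytopes $P^+$ and $C_a$ are computable in time polynomial in $N$ and the bit length of $\delta$.
\end{lemma}

\begin{proof}
It is enough to treat $d=2D+1$. In higher dimensions we take products with $[0,1]^{d-2D-1}$, which multiplies the number of vertices by a constant.

\emph{A convex function.} Divide $[0,1]$ into intervals $J_u$ of length $1/N$, indexed by $u\in\Sigma$ in lexicographic order. Let $\sigma_u=\sum_{l=1}^ku_l\theta^l$. Since $b\theta\leq1/2$, these numbers lie in $[0,1]$ and increase with $u$. Two of them differ by at most $b\theta^{l+1}$ if the words have the same prefix of length $l$, and by at least $\theta^l/2$ otherwise. Let $\phi:[0,1]\to[1,2]$ be the continuous convex function with $\phi(0)=1$ and slope $\sigma_u$ on $J_u$. Let $\phi_u$ be the affine function which equals $\phi$ on $J_u$. Then $0\leq\phi_u\leq\phi$ on $[0,1]$.

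The intervals of the words with a given prefix $\alpha$ of length $l$ form an interval of length at least $1/N$. Let $s_\alpha$ be its midpoint. Integrating the difference of the slopes from $J_u$ to $s_\alpha$ gives
\begin{equation}\label{gap}
\phi(s_\alpha)-\phi_u(s_\alpha)\quad
\begin{cases}
\leq b\theta^{l+1}&\text{if $u$ starts with $\alpha$},\\
\geq\theta^l/(4N)&\text{otherwise}.
\end{cases}
\end{equation}

\emph{The pyramid and its cells.} Let $\Gamma\subseteq\R^{2D}$ be the cone of points $x=(x_1,x_1',\ldots,x_D,x_D')$ with $0\leq x_j'\leq x_j$. Define on $\Gamma$
\[
g(x)=\sum_{j=1}^Dx_j\,\phi(x_j'/x_j),\qquad g_a(x)=\sum_{j=1}^Dx_j\,\phi_{a^j}(x_j'/x_j),
\]
where a term with $x_j=0$ is zero. The functions $g_a$ are linear and nonnegative on $\Gamma$, and $g=\max_ag_a$. Moreover, $g=g_a$ on the simplicial cone $\Gamma_a=\{x\in\Gamma:x_j'\in x_jJ_{a^j}\text{ for all }j\}$.

Let $F_a=\{x\in\Gamma_a:g(x)=1\}$. This simplex has two vertices in each of the $D$ coordinate planes, namely $(1,s)/\phi(s)$ for the two endpoints $s$ of $J_{a^j}$. The determinant of these two vectors lies between $1/(4N)$ and $1/N$. So $\conv(\{0\}\cup F_a)$ has volume $\asymp N^{-D}$. These simplices tile the polytope $Q=\{x\in\Gamma:g(x)\leq1\}\subseteq[0,1]^{2D}$, which has at most $D(N+1)+1$ vertices.

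Identify $\R^{2D}$ with $\R^{2D}\times\{0\}$, and set $q^+=(0,1)$ and $q^-=(0,1-\delta)$. Define $P^\pm=\conv(Q\cup\{q^\pm\})$ and
\[
C_a=\conv(F_a\cup\{q^-,q^+\})=\big\{(x,t):x\in\Gamma_a,\ (1-\delta)(1-g_a(x))\leq t\leq1-g_a(x)\big\}.
\]
The simplices $C_a$ have volume $\asymp\delta N^{-D}$, and together with $P^-$ they tile $P^+$.

\emph{One vertex for each box.} Let $B$ be a box with prefixes $\alpha_j$ of lengths $l_j$. Let $\xi\in\Gamma$ have the component $4N\delta\theta^{-l_j}(1,s_{\alpha_j})$ in the $j$-th plane. Then $\|\xi\|_2\lesssim N\theta$, so the point $p_B=(\xi,1-g(\xi))$ belongs to $P^+$. By \eqref{gap},
\begin{equation}\label{gap2}
0\leq g(\xi)-g_a(\xi)\leq4DNb\theta\delta\quad\text{if }a\in B,\qquad
g(\xi)-g_a(\xi)\geq\delta\quad\text{if }a\notin B.
\end{equation}
Define $P_\B=\conv(P^-\cup\{p_B:B\in\B\})\subseteq P^+$.

Let $a\in H$. The linear inequality $t\leq(1-\delta)(1-g_a(x))$ holds on $P^-$. It also holds at every $p_B$ with $B\in\B$, by \eqref{gap2} and because $g_a(\xi)\geq0$. So $P_\B$ misses the interior of $C_a$. Hence $P_\B\subseteq G_H$.

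Now let $a\in B$ for some $B\in\B$, and consider the barycentric coordinates of $p_B$ with respect to the simplex $C_a$. The coordinate at $q^-$ is $(g(\xi)-g_a(\xi))/\delta\lesssim N^2\theta$. The coordinates at the vertices of $F_a$ are those of $\xi$ in the basis formed by these vertices. By Cramer's rule, they are $\lesssim N\|\xi\|_2\lesssim N^2\theta$ in absolute value. So all coordinates except the one at $q^+$ are bounded in absolute value by some $\rho\lesssim N^{-D-1}$, and the coordinate at $q^+$ is at least $1/2$.

Solving for $q^+$ in terms of $p_B$ and the other vertices, we see that $\conv(F_a\cup\{q^-,p_B\})$ contains every point of $C_a$ whose coordinates at the vertices other than $q^+$ are all at least $2\rho$. Therefore $|C_a\setminus P_\B|\lesssim\rho|C_a|$. Summing over $a\notin H$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}}

Let $D=\lfloor(d-1)/2\rfloor$, so that $D+1=\lceil d/2\rceil$. Fix $k\geq\max(3,3/\varepsilon)$, and put $\ell=(D-1)k$.

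\paragraph{A random family of boxes.} The \emph{shape} of a box is the vector of the lengths of its prefixes. Start from the shape $(k,0,\ldots,0)$. Move one unit at a time from the first coordinate to the second, until the first is zero, then from the second to the third, and so on. This gives $\ell+1$ shapes, numbered $0,\ldots,\ell$. The $N$ boxes of the $i$-th shape partition $\Sigma^D$, and we call them \emph{layer} $i$.

Call two boxes of consecutive layers adjacent if they intersect. From one layer to the next, one letter of $a$ stops being prescribed, and one letter which was never prescribed before becomes prescribed. So every box has $b$ neighbours in each adjacent layer. Moreover, the map which sends $a$ to the sequence $(B_0,\ldots,B_\ell)$ of boxes containing it is a bijection from $\Sigma^D$ onto the set of paths through the layers.

Declare each box of each layer \emph{open} with probability $\pi=b^{-1/2}$, independently, and let $\B$ be the family of those which are not open. Then $H$ is the set of paths all of whose boxes are open. Each $a$ belongs to $H$ with probability
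\[
\bar\pi=\pi^{\ell+1}=N^{-(D-1)/2}\,b^{-1/2}\leq1/2.
\]

\begin{lemma}\label{lem:conc}
There is a constant $c_1>0$ such that for every $\psi:\Sigma^D\to\R$, with probability at least $1-\exp(-b^{c_1})$,
\[
\Big|\sum_{a\in H}\psi(a)-\bar\pi\sum_{a\in\Sigma^D}\psi(a)\Big|\leq\sqrt b\,\|\psi\|_2.
\]
\end{lemma}

\begin{proof}
Let $\chi_B$ be the indicator that $B$ is open, and define $s$ by $(1+s)^{\ell+1}=\sqrt b$. View $\psi_0=\psi$ as a function on paths. For $i<\ell$, define a function on the paths from layer $i+1$ to layer $\ell$ by
\[
\psi_{i+1}(B_{i+1},\ldots,B_\ell)=\sum_{B_i}\chi_{B_i}\,\psi_i(B_i,B_{i+1},\ldots,B_\ell),
\]
where the sum is over the $b$ neighbours of $B_{i+1}$ in layer $i$. The function $\psi_i$ depends only on the indicators of the layers before $i$. Condition on these, and let $\Delta$ be the Euclidean norm of the $b$ coefficients in the sum. The sum has mean at most $\pi\sqrt b\,\Delta=\Delta$ in absolute value. By Hoeffding's inequality, it differs from its mean by more than $s\Delta$ with probability at most $2e^{-2s^2}$. Each value of $\psi_i$ occurs in exactly one such sum. So, outside an event of probability at most $2\ell N^De^{-2s^2}$,
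\[
\|\psi_i\|_2\leq(1+s)^i\|\psi\|_2,\qquad i=0,\ldots,\ell.
\]

For $i\leq\ell$, let $M_i$ be $\pi^{\ell+1-i}$ times the sum of all values of $\psi_i$, and let $M_{\ell+1}=\sum_{a\in H}\psi(a)$. We have to bound $M_{\ell+1}-M_0$. For $i\leq\ell$,
\[
M_{i+1}-M_i=\sum_{B\text{ in layer }i}(\chi_B-\pi)\,c_B,\qquad
c_B=\pi^{\ell-i}\sum_{B_{i+1},\ldots,B_\ell}\psi_i(B,B_{i+1},\ldots,B_\ell).
\]
The last sum has $b^{\ell-i}=\pi^{-2(\ell-i)}$ terms, so $\sum_Bc_B^2\leq\|\psi_i\|_2^2$ by the Cauchy--Schwarz inequality. By Hoeffding's inequality again, $|M_{i+1}-M_i|\leq s\|\psi_i\|_2$ with probability at least $1-2e^{-2s^2}$. Since $s\sum_{i=0}^\ell(1+s)^i\leq\sqrt b$ and $s+1=b^{1/(2\ell+2)}$, the lemma follows.
\end{proof}

The polytope $P_\B$ has at most $C_0N$ vertices, for a constant $C_0$. Given $r$, take $b=\lfloor(r/C_0)^{1/k}\rfloor$, so that $P_\B\in\mathcal P_r$ and $N\asymp r$. Take $\delta=N^D/(b^2n)$. The condition $\delta\leq\theta^{k+1}$ holds if $n\geq r^A$ with $A=D+(D+3)(k+1)$. Put $v=\max_a|C_a|$. Then
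\[
|C_a|\asymp v\asymp\frac1{b^2n},\qquad |G_H\setminus P_\B|\leq v.
\]

\paragraph{An uninformative oracle.} For $f:\R^d\to[0,1]$, let
\[
m(f)=\int_{P_\B}f,\qquad \bar m(f)=\int_{P^+}f-\bar\pi\sum_a\int_{C_a}f,\qquad
p=\frac{m(f)}{m(1)},\qquad \bar p=\frac{\bar m(f)}{\bar m(1)}.
\]
The number $\bar p$ is not random. We show that, for a fixed $f$, it is a valid answer in \eqref{vstat} with probability at least $1-2\exp(-b^{c_1})$. Replacing $f$ by $1-f$, we may assume that $\bar p\leq1/2$.

The function $\psi(a)=\int_{C_a}f$ satisfies $\|\psi\|_2^2\leq v\int_{P^+}f\leq2v\bar m(f)$. By Lemma \ref{lem:conc}, with the stated probability,
\[
|m(f)-\bar m(f)|\leq\sqrt{2bv\,\bar m(f)}+v,
\]
and the same inequality holds for the constant function $1$. Now
\[
m(1)(p-\bar p)=\big(m(f)-\bar m(f)\big)-\bar p\,\big(m(1)-\bar m(1)\big),
\]
and $m(1)\asymp\bar m(1)\asymp1$. Hence
\[
|p-\bar p|\lesssim\sqrt{\frac{\bar p}{bn}}+\frac1{bn}.
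\]
This implies $p\leq2/3$ and $\bar p\lesssim p+1/(bn)$. Therefore $|p-\bar p|\lesssim b^{-1/2}\big(\sqrt{p(1-p)/n}+1/n\big)$, and \eqref{vstat} holds for large $b$.

Let the oracle answer $\bar p$ whenever this is valid, and $p$ otherwise. Fix the internal randomness of the estimator, and consider its run when every answer is $\bar p$. The queries and the output $\hat G$ of this run do not depend on $\B$. If there are at most $\exp(r^c)$ queries, with $c<c_1/k$, a union bound shows that this is the actual run with probability $1-o(1)$ as $r\to\infty$.

\paragraph{The error of a fixed set.} Put $\varphi_a=|C_a\setminus\hat G|$ and $\psi(a)=|C_a|-2\varphi_a$, so that $\|\psi\|_2\leq vN^{D/2}$. By Lemma \ref{lem:conc} and since $\bar\pi\leq1/2$, with probability $1-o(1)$,
\begin{align*}
|\hat G\triangle G_H|&\geq\sum_{a\notin H}\varphi_a+\sum_{a\in H}(|C_a|-\varphi_a)
=\sum_a\varphi_a+\sum_{a\in H}\psi(a)\\
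&\geq\bar\pi\sum_a|C_a|-\sqrt b\,vN^{D/2}.
\end{align*}
The first term in the last line is $\asymp vN^{(D+1)/2}b^{-1/2}$. Since $k\geq3$, it dominates both the second term and $|G_H\setminus P_\B|$. Averaging over $\B$ and the internal randomness, we get
\[
\mathcal R_n(\hat G_n;\mathcal P_r)\gtrsim\frac{N^{(D+1)/2}b^{-5/2}}n\asymp\frac{r^{(D+1)/2-5/(2k)}}n.
\]
As $5/(2k)<\varepsilon$, the theorem follows for large $r$. \qed

\subsection{Proof of Theorem \ref{thm:pc}}

Choose an integer $k_0\geq2$ such that $k=(2D-1)k_0$ satisfies $D/k<\varepsilon$. Put $k_1=k-k_0=2(D-1)k_0$ and $A_0=D+(D+3)(k+1)$. Suppose that, for some integer $A\geq A_0$, a polynomial-time estimator has risk at most $r^{D^2/(2D-1)-\varepsilon}/n$ on $\mathcal P_r$, for $n=r^A$ and all large $r$. We build a test which contradicts $\mathrm{PC}_D$ with $\beta=1/2-1/k_1$.

The input is a hypergraph on $m$ vertices. Set
\[
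b=\lfloor(m/D)^{1/k_1}\rfloor,\qquad \kappa=\lceil m^\beta\rceil,\qquad s=\kappa/D,\qquad M=b^{Dk_0}.
\]
Then $m\sim Db^{k_1}$ and $s\asymp b^{(D-1)k_0-1}$. With $N=b^k$ as before,
\begin{equation}\label{count}
M\kappa b\asymp N,\qquad Ms^D\asymp b^{D^2k_0-D}=N^{D^2/(2D-1)-D/k}.
\end{equation}

\paragraph{From hypergraphs to boxes.} Fix $D$ disjoint sets of $b^{k_1}$ vertices, called parts, and identify each with the set of words of length $k_1$. Divide $\Sigma^D$ into the $M$ boxes whose prefixes all have length $k_0$, and call them \emph{blocks}. The elements of a block correspond to the $D$-tuples made of one vertex from each part. Assign the input to a uniformly chosen block, and assign an independent draw from $\mathbb G_D(m,\kappa)$ to each other block. For $a\in\Sigma^D$, let $Z_a=0$ if the tuple corresponding to $a$ is an edge of the hypergraph of its block, and $Z_a=1$ otherwise.

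Suppose for now that the input has distribution $\mathbb G_D(m,\kappa)$. In each block, the planted clique meets the parts in sets $K_1,\ldots,K_D$. Let $H\subseteq\Sigma^D$ be the union, over the blocks, of the products $K_1\times\cdots\times K_D$. Given the cliques, $Z_a=0$ on $H$, and the other $Z_a$ are independent fair bits.

The complement of $K_j$ in its part is described by the minimal prefixes with which no word of $K_j$ starts. There are at most $\kappa k_1b$ of them. So the complement of $H$ in each block is a union of at most $D\kappa k_1b$ boxes. By \eqref{count}, $\Sigma^D\setminus H$ is the union of a family $\B$ of $\lesssim N$ boxes. The polytope $P_\B$ of Lemma \ref{lem:boxes} therefore belongs to $\mathcal P_r$ with $r=C_0N$, for a constant integer $C_0$.

Take $n=r^A$, $\delta=c_0N^D/n$ and $\Lambda=4n/|P^+|$. The rational constant $c_0\in(0,1]$ is chosen so that $\Lambda|C_a|\leq1/2$ for all $a$. Then
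\begin{equation}\label{vol}
\delta\leq\theta^{k+1},\qquad |C_a|\asymp1/n,\qquad n\,|G_H\setminus P_\B|\lesssim1/N.
\end{equation}

\paragraph{Simulating the sample.} The test does not know $H$, but it knows the bits $Z_a$. It generates a Poisson process of intensity $\Lambda$ on $P^+\setminus\bigcup_aC_a$. Independently for each $a$ with $Z_a=1$, and with probability $2(1-e^{-\Lambda|C_a|})\leq1$, it adds a Poisson process of intensity $\Lambda$ on $C_a$ conditioned to be nonempty.

Given the cliques, the cells $C_a$ with $a\in H$ stay empty, and the others are occupied independently, with probabilities $1-e^{-\Lambda|C_a|}$. So the result is exactly a Poisson process of intensity $\Lambda$ on $G_H$. Its expected number of points is at least $2n$.

The test takes $n$ of the points at random, in random order, and runs the estimator on them. If there are fewer than $n$ points, it declares that there is no planted clique. By \eqref{vol}, given the cliques, the simulated sample can be coupled with $n$ independent uniform points of $P_\B$ so that the two samples agree with probability $1-o(1)$. All of this can be simulated in time polynomial in $m$, to as many digits as the estimator reads, with an error $o(1)$ in total variation.

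\paragraph{Recovering the clique.} Let $\hat G$ be the output. For each $a$, draw a uniform point of $C_a$, and put $a$ in the set $\hat H$ if this point is not in $\hat G$. Under the exact uniform sample from $P_\B$, the assumed risk bound, \eqref{count} and \eqref{vol} give
\[
\E\big[\#(\hat H\triangle H)\big]\lesssim n\,\E\big[|\hat G\triangle G_H|\big]\lesssim r^{D^2/(2D-1)-\varepsilon}+1=o(Ms^D).
\]
So $\#(\hat H\triangle H)=o(Ms^D)$ in probability, for the simulated sample as well. The $M$ hypergraphs are independent and identically distributed, so the position of the input is independent of $(H,\hat H)$. By Markov's inequality, the number of elements of $\hat H\triangle H$ in the block of the input is $o(s^D)$ in probability.

We now consider only that block. The sizes $\#K_j$ are hypergeometric with mean $\sim s$, so $\#K_j/s\to1$ in probability. Let $\hat K_j$ be the set of vertices of the $j$-th part which belong to at least $s^{D-1}/2$ tuples of $\hat H$. With probability tending to one, every vertex of $\hat K_j\triangle K_j$ belongs to at least $s^{D-1}/3$ tuples of $\hat H\triangle H$. Hence $\#(\hat K_j\triangle K_j)=o(s)$ in probability.

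The test declares that a clique was planted if $s/2\leq\#\hat K_j\leq2s$ for all $j$, and at least three quarters of the tuples in $\hat K_1\times\cdots\times\hat K_D$ are edges of the input. Under $\mathbb G_D(m,\kappa)$, we have just shown that this happens with probability tending to one. Under $\mathbb G_D(m)$, by Hoeffding's inequality and a union bound, the probability that any sets with these properties exist is at most
\[
(m+1)^{2Ds}\exp\big(-(s/2)^D/8\big).
\]
This tends to zero, because $D\geq2$ and $s$ grows like a power of $m$. Both error probabilities of the test therefore tend to zero, which contradicts $\mathrm{PC}_D$. \qed

\end{document}
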